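\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\cT{\mathcal T}
\newcommand\cV{\mathcal V}
\newcommand\cS{\mathcal S}
\newcommand\cK{\mathcal K}
\newcommand\cF{\mathcal F}
\newcommand\be{\boldsymbol e}
\newcommand\bg{\boldsymbol g}
\newcommand\bp{\boldsymbol p}
\newcommand\bu{\boldsymbol u}
\newcommand\bw{\boldsymbol w}
\newcommand\bx{\boldsymbol x}
\newcommand\by{\boldsymbol y}
\newcommand\bz{\boldsymbol z}
\newcommand\bA{\boldsymbol A}
\newcommand\bC{\boldsymbol C}
\newcommand\bH{\boldsymbol H}
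\newcommand\bI{\boldsymbol I}
\newcommand\bJ{\boldsymbol J}
\newcommand\bP{\boldsymbol P}
\newcommand\bQ{\boldsymbol Q}
\newcommand\bU{\boldsymbol U}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Learning the effective subspace without oversampling for global optimization of low-rank functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function that varies only along an unknown subspace of dimension $d_e$ can be minimized globally over the span of sampled gradients, once these span that subspace. Cartis, Liang, Massart and Otemissov bounded the number of samples needed. Their bound, like its refinement by the matrix Chernoff inequality, is never smaller than $d_e\log d_e$. We show that for objectives with a Lipschitz gradient and Gaussian sampling, exactly $d_e$ gradients suffice, except with probability $2d_e\exp(-cd_e/(1+\kappa))$. Here $c$ is an absolute constant and $\kappa$ is a condition number that need not grow with any dimension. The exponent is optimal up to the value of $c$. For any sampling density with a Poincar\'e inequality, we show that $d_e-1+(1+\kappa)\log(d_e/\alpha)$ gradients suffice with probability $1-\alpha$, which is asymptotically within a factor two of the optimum. Improved global convergence rates for active subspace methods follow. Our main tool is a new inequality: with overwhelming probability, the rank of the Jacobian of a Lipschitz map at a Gaussian point is at least proportional to the variance of the map.
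\end{abstract}

\begin{center}
{\small\textbf{Keywords:} global optimization, active subspaces, low effective dimension, sampling complexity, singularity of random matrices.}
\end{center}

\section{Introduction}

We study the global optimization problem
\begin{equation}\tag{P}\label{P}
f^*=\min_{\bx\in\R^D}f(\bx),
\end{equation}
where $f$ is continuously differentiable, attains its minimum, and depends on $\bx$ only through its projection onto an unknown subspace $\cT$ of dimension $d_e$. Active subspace methods learn $\cT$ from gradients at independent points $\bx_S^1,\dots,\bx_S^M$ drawn from a density $\rho$. The relevant matrices are
\begin{equation}\label{eq:C}
\bC=\int\nabla f(\bx)\nabla f(\bx)^T\rho(\bx)\,d\bx,\qquad
\hat\bC=\frac1M\sum_{j=1}^M\nabla f(\bx_S^j)\nabla f(\bx_S^j)^T,
\end{equation}
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. Cartis, Liang, Massart and Otemissov \cite{CLMO} proposed to solve, in place of \eqref{P},
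\begin{equation}\tag{RP}\label{RP}
\min_{\by}f(\bA\by+\bp),
\end{equation}
where the columns of $\bA$ form a basis of $\range(\hat\bC)$ and $\bp\in\R^D$ is an anchor point.

\begin{definition}[\cite{CLMO}]
Problem \eqref{RP} is called successful if $\bp+\range(\bA)$ contains a global minimizer of $f$.
\end{definition}

When $\|\nabla f\|\le L$, \cite[Theorem 3.6]{CLMO} shows that \eqref{RP} is successful with probability at least $1-\alpha$ if
\begin{equation}\label{eq:old}
M\ge\frac{4\lambda_1L^2}{\lambda_{d_e}^2}\log\frac{d_e}{\alpha},
\end{equation}
and the global convergence rate in \cite[Theorem 4.8]{CLMO} is built on this estimate. Since $L^2\ge\trace\bC\ge d_e\lambda_{d_e}$, it always asks for at least $4d_e\log(d_e/\alpha)$ samples. Yet in the experiments of \cite[Section 5]{CLMO}, the smallest conceivable number, $M=d_e$, is nearly always enough. This leads us to ask:
\begin{center}
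\emph{When do $d_e$ sampled gradients already span the effective subspace,\\ and how many more are needed otherwise?}
\end{center}
For real analytic $f$ the answer is elementary: a determinant of sampled gradients is a nonzero analytic function, so $M=d_e$ succeeds almost surely. For other smooth functions the gradient can lie in proper subspaces with positive probability, as in \cite[Example 3.3]{CLMO}. We treat all objectives with a Lipschitz gradient.

\subsection{Related work.}

The bound \eqref{eq:old} comes from the eigenvalue estimates of \cite{GT,CG}. Later analyses of Monte Carlo active subspaces \cite{HIS,Lam} involve the intrinsic dimension of $\bC$, and also rest on uniform gradient bounds. For the spanning event, the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp12} improves \eqref{eq:old} to
\begin{equation}\label{eq:chernoff}
M\ge\frac{L^2}{\lambda_{d_e}}\log\frac{d_e}{\alpha};
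\end{equation}
see \cite[Section 4]{Tropp18} for this use of it. This is still at least $d_e\log(d_e/\alpha)$. Under moment or concentration hypotheses, lower bounds on the smallest eigenvalue of a sample covariance matrix \cite{KM,Oliveira,CT,Tropp26} remove the logarithm. They control the size of $\hat\lambda_{d_e}$, which we do not, but they require oversampling and do not reach $M=d_e$. The low-rank gradient method of \cite{Cosson} does use exactly $d_e$ random gradients, and assumes that they are independent. Random embeddings \cite{CO} give a successful reduced problem without gradients, but do not identify $\cT$.

The case $M=d_e$ is a singularity problem for a square random matrix. Exponential bounds are known for independent entries, from \cite{KKS} to the recent \cite{Pola}, and invertibility has been studied for rows with a density \cite{Tikh}. Sampled gradients need have neither property. In \cite{Bhaskara}, a large Jacobian rank is used to obtain anti-concentration for polynomial maps. We also go through Jacobian ranks, but we bound them for arbitrary Lipschitz maps, from second moments alone.

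Several ingredients of our proofs are borrowed. Exposing the vectors one at a time is standard \cite{KKS}, and our final union bound has the form used by Erd\H{o}s and R\'enyi \cite{ER} for perfect matchings. Revealing a Gaussian vector along a Brownian path is a simple instance of stochastic localization \cite{Eldan}, and we control the resulting martingale by the method of mixtures, as in \cite{APS}.

\subsection{Contributions.}

Let $\nabla f$ be $\beta$-Lipschitz, let $\rho$ have Poincar\'e constant at most $\sigma^2$ (for example, $\rho=N(\boldsymbol\mu,\sigma^2\bI)$), and put $\kappa=\sigma^2\beta^2/\lambda_{d_e}$. Unlike $L^2/\lambda_{d_e}$, this ratio can stay bounded as $d_e$ grows. We prove the following.
\begin{itemize}
\item If $\rho$ is Gaussian, or a $\sigma$-Lipschitz image of a standard Gaussian, then \eqref{RP} is successful with probability at least $1-\alpha$ when
\[
M\ge\max\{d_e,\ c_*(1+\kappa)\log(2d_e/\alpha)\},
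\]
for an absolute constant $c_*$; see Theorem \ref{thm:main}. Thus no oversampling is needed when $d_e\ge c_*(1+\kappa)\log(2d_e/\alpha)$.
\item For all densities with a Poincar\'e inequality, $M\ge d_e-1+(1+\kappa)\log(d_e/\alpha)$ suffices. The same statement holds under the hypotheses of \cite{CLMO}, with $L$ in place of $\sigma\beta$, and it implies \eqref{eq:old}.
\item The condition for $M=d_e$ is necessary up to absolute constants, and the second bound is asymptotically within a factor two of the optimum; see Theorem \ref{thm:lower}.
\item The iteration bound of \cite{CLMO} improves accordingly. When $d_e$ is large compared to $(1+\kappa)\log(2d_e)$, it becomes $d_e$ plus a term depending only on the confidence level and the subproblem solver; see Theorem \ref{thm:conv}.
\item The key step is the inequality $\E\,e^{-\rank F'(\bg)}\le28e^{-c_0\Var F}$ for every $1$-Lipschitz map $F$ of a standard Gaussian vector $\bg$; see Theorem \ref{thm:rank}.
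\end{itemize}

\subsection{Paper outline and notation}

Section \ref{sec:prelim} collects the assumptions and standard tools, and Section \ref{sec:rank} proves the rank inequality. The sampling bounds are in Section \ref{sec:est}, the lower bounds in Section \ref{sec:lower}, and the convergence analysis in Section \ref{sec:conv}. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The vectors $\bg,\bg^1,\bg^2,\dots$ are independent standard Gaussians. For a Lipschitz map $F:\R^n\to\R^k$, the Jacobian is $F'(\bx)\in\R^{k\times n}$, set to zero where $F$ is not differentiable, and $\Var F:=\E\|F(\bg)-\E F(\bg)\|^2$.

\section{Functions with low effective dimensionality and sampling densities}\label{sec:prelim}

We keep the structural setting of \cite{CLMO}.

\begin{assumption}\label{ass:low}
The function $f$ is continuously differentiable and attains its minimum. The subspace $\cT$ has the least dimension among those for which $f(\bx+\bu)=f(\bx)$ for all $\bx\in\R^D$ and $\bu\in\cT^\perp$, and $d_e=\dim\cT\ge1$. The density $\rho$ has support $\R^D$.
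\end{assumption}

\begin{lemma}[{\cite[Lemma 2.6, Theorem 2.9 and Lemma 3.2]{CLMO}}]\label{lem:known}
Let Assumption \ref{ass:low} hold and let $\bC$ be finite. Then all gradients of $f$ lie in $\cT$, and $\lambda_{d_e}>0$. If $\hat\lambda_{d_e}>0$, then $\range(\hat\bC)=\cT$ and \eqref{RP} is successful for every $\bp$.
\end{lemma}

The next assumption relaxes the bounded gradient hypothesis of \cite{CLMO}, which is its first alternative.

\begin{assumption}\label{ass:reg}
One of the following holds.
\begin{itemize}
\item[(i)] $\|\nabla f(\bx)\|\le L$ for all $\bx$. In this case, $B:=L$.
\item[(ii)] $\nabla f$ is $\beta$-Lipschitz, $\rho$ has a finite second moment, and the Poincar\'e inequality $\Var_\rho h\le\sigma^2\int\|\nabla h\|^2\rho\,d\bx$ holds for all Lipschitz $h:\R^D\to\R$. In this case, $B:=\sigma\beta$.
\end{itemize}
\end{assumption}

Every log-concave density satisfies a Poincar\'e inequality \cite{BGL}. Our strongest conclusions concern the following special case of (ii).

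\begin{assumption}\label{ass:gauss}
The gradient $\nabla f$ is $\beta$-Lipschitz, $\rho$ is the density of $\Psi(\bg)$ for some $\sigma$-Lipschitz map $\Psi:\R^n\to\R^D$, and $B:=\sigma\beta$.
\end{assumption}

This covers the Gaussian sampling used in \cite{CLMO} and, by \cite{Caf}, all strongly log-concave densities. It implies (ii) by the Gaussian Poincar\'e inequality and the chain rule, applied to mollifications of $h$.

We use two facts about Lipschitz maps \cite[Chapter 3]{EG}. First, a Lipschitz map $F$ is differentiable almost everywhere, and
\begin{equation}\label{eq:level}
F'(\bx)=\boldsymbol0\quad\text{for almost every $\bx$ with }F(\bx)=\boldsymbol0.
\end{equation}
Second, if $T:\R^n\to\R^n$ is Lipschitz and injective, then the area formula applied to the Gaussian density gives
\begin{equation}\label{eq:area}
\E\Big[|\det T'(\bg)|\exp\Big(\tfrac12\|\bg\|^2-\tfrac12\|T(\bg)\|^2\Big)\Big]\le1.
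\end{equation}

We also use the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities \cite{BGL}. For a real $1$-Lipschitz function $h=h(\bg)$, they state that $\Var h\le\E\|\nabla h\|^2$, that
\begin{equation}\label{eq:lsi}
\E[h^2\log h^2]-\E h^2\,\log\E h^2\le2\,\E\|\nabla h\|^2,
\end{equation}
and that $\prob[|h-\E h|\ge t]\le2e^{-t^2/2}$. If $h\ge0$, then $0\le(\E h^2)^{1/2}-\E h\le1$. Since $(t-1)^2/2\ge t^2/4-1/2$, it follows that
\begin{equation}\label{eq:conc}
\prob\big[|h-(\E h^2)^{1/2}|\ge t\big]\le4e^{-t^2/4}\qquad(t\ge0),
\end{equation}
the case $t\le1$ being trivial.

\section{The rank of the Jacobian of a Lipschitz map}\label{sec:rank}

If $F$ is $1$-Lipschitz, then $\|F'\|_F^2\le\rank F'$, so the Poincar\'e inequality gives $\E\rank F'(\bg)\ge\Var F$. We need a version of this that holds with exponentially high probability. Concentration cannot be applied to the rank itself, since $F'$ need not even be continuous. We start with maps whose linear part carries a fixed fraction of the variance, for which we use a change of variables.

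\begin{lemma}\label{lem:linear}
Let $F:\R^n\to\R^k$ be $1$-Lipschitz, $\bJ:=\E F'(\bg)$ and $\omega:=\|\bJ\|_F^2$. If $\Var F\le8\omega$, then
\[
\E\,e^{-\rank F'(\bg)}\le9\exp(-10^{-4}\omega).
\]
\end{lemma}

\begin{proof}
We may assume that $\E F(\bg)=\boldsymbol0$. Write $r(\bx)=\rank F'(\bx)$ and
\[
T(\bx):=\bx-\tfrac18\bJ^TF(\bx).
\]
As $\|\bJ\|\le1$, the map $T$ is Lipschitz and injective. The matrix $\frac18\bJ^TF'(\bx)$ has at most $r(\bx)$ nonzero eigenvalues, each of modulus at most $1/8$. Hence, almost everywhere, $|\det T'(\bx)|\ge(7/8)^{r(\bx)}\ge e^{-r(\bx)}$.

Let $a:=\|\bJ\bg\|$ and $b:=\|\bJ\bg-\frac18F(\bg)\|$. Then
\[
\|\bg\|^2-\|T(\bg)\|^2=\tfrac14\langle\bJ\bg,F(\bg)\rangle-\tfrac1{64}\|\bJ^TF(\bg)\|^2\ge a^2-b^2,
\]
and \eqref{eq:area} yields
\begin{equation}\label{eq:tilt}
\E\big[e^{-r(\bg)}e^{(a^2-b^2)/2}\big]\le1.
\end{equation}
Gaussian integration by parts gives $\E\langle\bJ\bg,F(\bg)\rangle=\omega$. Therefore
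\[
\E a^2=\omega,\qquad\E b^2=\omega-\frac\omega4+\frac{\Var F}{64}\le\frac78\,\omega\le(0.9375)^2\omega.
\]
Both $a$ and $\frac89b$ are $1$-Lipschitz functions of $\bg$. Applying \eqref{eq:conc} to each with $t=0.02\sqrt\omega$, we see that the event
\[
G:=\{a\ge0.98\sqrt\omega,\ b\le0.96\sqrt\omega\}
\]
fails with probability at most $8\exp(-10^{-4}\omega)$. On $G$ we have $(a^2-b^2)/2\ge0.0194\,\omega$. So \eqref{eq:tilt} gives $\E[e^{-r(\bg)}\mathbf 1_G]\le e^{-0.0194\,\omega}$, and the claim follows by adding the two contributions.
\end{proof}

A general map may have no linear part at all. We therefore reveal $\bg$ gradually, and stop when the map has a large linear part as a function of the remaining randomness.

\begin{theorem}\label{thm:rank}
Let $c_0:=1/40000$. Every $1$-Lipschitz map $F:\R^n\to\R^k$ satisfies
\[
\E\,e^{-\rank F'(\bg)}\le28\,e^{-c_0\Var F}.
\]
\end{theorem}

\begin{proof}
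Fix $n$ and $k$. For $v>0$, let $\Theta(v)$ be the supremum of $\E\,e^{-\rank F'(\bg)}$ over all $1$-Lipschitz $F$ with $\Var F\ge v$, where $\sup\emptyset:=0$. Since $\Var F\le\E\|F(\bg)-F(\boldsymbol0)\|^2\le n$, we have $\Theta(v)=0$ for $v>n$. We shall prove that
\begin{equation}\label{eq:rec}
\Theta(v)\le14e^{-c_0v}+\Theta(2v).
\end{equation}
Iterating gives $\Theta(v)\le14\sum_{j\ge0}e^{-2^jc_0v}$. This is at most $28e^{-c_0v}$ if $e^{-c_0v}\le1/2$, and otherwise $\Theta(v)\le1\le28e^{-c_0v}$. So the theorem follows from \eqref{eq:rec}.

Let $F$ be $1$-Lipschitz with $\Var F\ge v$ and, without loss of generality, $\E F(\bg)=\boldsymbol0$. Let $(\bw_t)$ be a standard Brownian motion in $\R^n$. The function $(t,\bx)\mapsto\E F(\bx+\sqrt{1-t}\,\bg)$ is smooth for $t<1$ and solves the backward heat equation. It\^o's formula therefore gives
\[
F(\bw_1)=\int_0^1\bJ_t\,d\bw_t,\qquad\bJ_t:=\E F'(\bx+\sqrt{1-t}\,\bg)\Big|_{\bx=\bw_t},
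\]
where $\bJ_t$ is continuous on $[0,1)$ and $\|\bJ_t\|\le1$. Let $\tau$ be the first $t<1$ with $\|\bJ_t\|_F^2\ge v/4$, and let $\tau=1$ if there is none.

\emph{Step 1: the event $\{\tau=1\}$ is unlikely.} Put $\bu:=\int_0^\tau\bJ_t\,d\bw_t$ and $\bQ:=\int_0^\tau\bJ_t\bJ_t^T\,dt$, so that $\boldsymbol0\preceq\bQ\preceq\bI$ and $\trace\bQ\le v/4$. For each $\by\in\R^k$, the exponential martingale gives $\E\exp(\langle\by,\bu\rangle-\frac12\by^T\bQ\by)=1$. Averaging over $\by\sim N(\boldsymbol0,\frac12\bI)$, we obtain
\[
1=\E\Big[\det(\bI+\tfrac12\bQ)^{-1/2}\exp\big(\tfrac12\bu^T(2\bI+\bQ)^{-1}\bu\big)\Big]\ge e^{-v/16}\,\E\,e^{\|\bu\|^2/6}.
\]
By Markov's inequality, $\prob[\|\bu\|^2\ge v/2]\le e^{-v/48}$. On the other hand, $\E\|F(\bw_1)\|^2\ge v$, so \eqref{eq:conc} gives
\[
\prob\big[\|F(\bw_1)\|^2<v/2\big]\le4\exp\big(-(1-2^{-1/2})^2v/4\big)\le4e^{-v/48}.
\]
Since $\bu=F(\bw_1)$ when $\tau=1$, we conclude that $\prob[\tau=1]\le5e^{-v/48}$.

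\emph{Step 2: the event $\{\tau<1\}$.} Condition on the path up to time $\tau<1$. By the strong Markov property, $\tilde\bg:=(\bw_1-\bw_\tau)/\sqrt{1-\tau}$ is then standard Gaussian. The map
\[
\tilde F(\bx):=\frac{F(\bw_\tau+\sqrt{1-\tau}\,\bx)}{\sqrt{1-\tau}}
\]
is $1$-Lipschitz and satisfies $\tilde F'(\tilde\bg)=F'(\bw_1)$. Its mean Jacobian is $\bJ_\tau$, and $\|\bJ_\tau\|_F^2\ge v/4$. If $\Var\tilde F\ge2v$, the conditional expectation of $e^{-\rank F'(\bw_1)}$ is at most $\Theta(2v)$. Otherwise $\Var\tilde F\le8\|\bJ_\tau\|_F^2$, and Lemma \ref{lem:linear} bounds it by $9e^{-c_0v}$.

Together, the two steps give $\E\,e^{-\rank F'(\bw_1)}\le5e^{-v/48}+9e^{-c_0v}+\Theta(2v)$, which proves \eqref{eq:rec}.
\end{proof}

\section{Estimating the effective subspace}\label{sec:est}

Throughout this section, Assumptions \ref{ass:low} and \ref{ass:reg} hold. We fix $k\in\{1,\dots,d_e\}$ and a number $\kappa\ge B^2/\lambda_k$. Let the columns of $\bU_k$ be $k$ leading orthonormal eigenvectors of $\bC$, and put
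\[
\bz^j:=B^{-1}\bU_k^T\nabla f(\bx_S^j)\in\R^k.
\]
These are independent copies of a vector $\bz$ with $\E\,\bz\bz^T\succeq\kappa^{-1}\bI$. If $\bz^1,\dots,\bz^M$ span $\R^k$, then $\hat\lambda_k>0$. We first bound the probability that one sample escapes a given subspace.

\begin{lemma}\label{lem:escape}
Let $\cV\subset\R^k$ be a subspace of codimension $m\ge1$, and let $q:=\prob[\bz\notin\cV]$. Then $q\ge m/(\kappa+m)$. If Assumption \ref{ass:gauss} holds and $m<\kappa$, then also $q\ge\frac m{4\kappa}\log\frac\kappa m$.
\end{lemma}

\begin{proof}
Let $h:=\dist(\bz,\cV)$ and $u:=m/\kappa$, so that $\E h^2\ge u$. By the Cauchy--Schwarz inequality, $(\E h)^2\le q\,\E h^2$, whence $\Var h\ge(1-q)u$. In case (i) of Assumption \ref{ass:reg}, $h\le1$, so $\Var h\le q$. In case (ii), $h$ is a $\sigma^{-1}$-Lipschitz function of the sample point, whose gradient vanishes almost everywhere on $\{h=0\}$ by \eqref{eq:level}. The Poincar\'e inequality again gives $\Var h\le q$. Thus $(1-q)u\le q$, which is the first claim.

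Under Assumption \ref{ass:gauss}, $h$ is a $1$-Lipschitz function of $\bg$. By Jensen's inequality on $\{h\ne0\}$, the left side of \eqref{eq:lsi} is at least $\E h^2\log(1/q)$, while the right side is at most $2q$. Hence $q\ge\frac u2\log(1/q)$. If $q\le\sqrt u$, this gives $q\ge\frac u4\log(1/u)$. Otherwise, $q>\sqrt u\ge\frac u2\log(1/u)$.
\end{proof}

This lemma cannot give a small failure probability for $M=k$, because the last sample may fall in a given hyperplane with constant probability. To go further, we use second derivatives of $f$. They enter only the analysis and are never computed. Under Assumption \ref{ass:gauss}, we can write $\bz^j=F(\bg^j)$ for the $1$-Lipschitz map $F:=B^{-1}\bU_k^T\nabla f\circ\Psi$. Define
\[
\cS_j:=\spn\{F(\bg^j)\}+\range F'(\bg^j)\subset\R^k.
\]
The next lemma shows that a linear dependence among the vectors $\bz^j$ confines these larger subspaces as well.

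\begin{lemma}\label{lem:circuit}
Let Assumption \ref{ass:gauss} hold. Almost surely, if $\bz^1,\dots,\bz^k$ are linearly dependent, there is a nonempty $I\subset\{1,\dots,k\}$ with $\dim\sum_{j\in I}\cS_j=|I|-1$.
\end{lemma}

\begin{proof}
Write $\cV_I:=\spn\{\bz^i:i\in I\}$, with $\cV_\emptyset=\{\boldsymbol0\}$. Fix $I$ and $j\in I$, condition on all $\bg^i$ with $i\ne j$, and let $\bP$ be the orthogonal projector onto $\cV_{I\setminus\{j\}}^\perp$. By \eqref{eq:level} applied to $\bP F$, almost surely
\begin{equation}\label{eq:trap}
\bz^j\in\cV_{I\setminus\{j\}}\quad\Longrightarrow\quad\cS_j\subset\cV_{I\setminus\{j\}}.
\end{equation}
There are finitely many pairs $(I,j)$, so almost surely \eqref{eq:trap} holds for all of them. Now let $I$ index a minimal dependent subfamily. Then $\dim\cV_I=|I|-1$, and $\bz^j\in\cV_{I\setminus\{j\}}=\cV_I$ for every $j\in I$. Hence $\sum_{j\in I}\cS_j=\cV_I$.
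\end{proof}

By Theorem \ref{thm:rank}, however, each $\cS_j$ tends to supply a fixed proportion of the dimensions that are still missing.

\begin{lemma}\label{lem:increment}
Let Assumption \ref{ass:gauss} hold. There is an absolute constant $c_1>0$ such that, for every subspace $\cV\subset\R^k$ of codimension $m\ge1$, the increment $\Delta:=\dim(\cV+\cS_1)-\dim\cV$ satisfies
\[
\E\,e^{-\Delta}\le\exp\Big(-\frac{c_1m}{1+\kappa}\Big).
\]
\end{lemma}

\begin{proof}
Let $u:=m/(1+\kappa)$ and $u_0:=2+2c_0^{-1}\log28$. Let $\bP$ be the orthogonal projector onto $\cV^\perp$, so that $\Delta=\dim\bP\cS_1\ge\rank\bP F'(\bg^1)$. The space $\cV^\perp$ contains $m-1$ orthonormal vectors orthogonal to $\E\bz$, and along each of them $\bz$ has variance at least $1/\kappa$. Thus $\Var(\bP F)\ge u-1$. If $u\ge u_0$, Theorem \ref{thm:rank} gives
\[
\E\,e^{-\Delta}\le28e^{-c_0(u-1)}\le e^{-c_0u/2}.
\]
If $u<u_0$, Lemma \ref{lem:escape} gives $\prob[\Delta\ge1]\ge u/(1+u)\ge u/(1+u_0)$. Since $1-e^{-1}\ge1/2$, we get $\E\,e^{-\Delta}\le1-u/(2+2u_0)$. So the claim holds with $c_1:=1/(2+2u_0)\le c_0/2$.
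\end{proof}

\begin{lemma}\label{lem:growth}
Let Assumption \ref{ass:gauss} hold. For all integers $s\ge1$ and $1\le m\le k$,
\[
\prob\big[\codim(\cS_1+\dots+\cS_s)\ge m\big]\le\binom km\exp\Big(-\frac{c_1sm}{1+\kappa}\Big).
\]
\end{lemma}

\begin{proof}
Let $N_j:=\codim(\cS_1+\dots+\cS_j)$, with $N_0=k$, and let $Y_j:=N_j^m\,\mathbf 1\{N_j\ge m\}$. Condition on $\bg^1,\dots,\bg^{j-1}$, and write $N=N_{j-1}$ and $\Delta=N-N_j$. If $N<m$, then $Y_j=Y_{j-1}=0$. If $N\ge m$, then
\[
Y_j\le N^m(1-\Delta/N)^m\le Y_{j-1}\,(e^{-\Delta})^{m/N}.
\]
As $m/N\le1$, Jensen's inequality and Lemma \ref{lem:increment} bound the conditional expectation of the last factor by $e^{-c_1m/(1+\kappa)}$. By induction, $\E Y_s\le k^me^{-c_1sm/(1+\kappa)}$. The claim follows from $m^m\,\prob[N_s\ge m]\le\E Y_s$ and $(k/m)^m\le\binom km$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
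There are absolute constants $c,c_*>0$ with the following property. Let Assumptions \ref{ass:low} and \ref{ass:reg} hold, let $k\in\{1,\dots,d_e\}$, and let $\kappa\ge B^2/\lambda_k$.
\begin{itemize}
\item[(a)] For all $M\ge1$, $\displaystyle\ \prob[\hat\lambda_k=0]\le k\Big(\frac\kappa{1+\kappa}\Big)^{M-k+1}$.
\item[(b)] If Assumption \ref{ass:gauss} holds and $M\ge k$, then $\displaystyle\prob[\hat\lambda_k=0]\le2k\exp\Big(-\frac{ck}{1+\kappa}\Big)$.
\item[(c)] If Assumption \ref{ass:gauss} holds and $\kappa>k$, then $\displaystyle\prob[\hat\lambda_k=0]\le k\exp\Big(-\frac{M\log(\kappa/k)}{4\kappa}\Big)$.
\end{itemize}
In particular, let $\kappa\ge B^2/\lambda_{d_e}$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $\range(\hat\bC)=\cT$ and \eqref{RP} is successful for every $\bp$, provided that
\begin{equation}\label{eq:Ma}
M\ge d_e-1+(1+\kappa)\log\frac{d_e}\alpha,
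\end{equation}
or that Assumption \ref{ass:gauss} holds and
\begin{equation}\label{eq:Mb}
M\ge\max\Big\{d_e,\ c_*(1+\kappa)\log\frac{2d_e}\alpha\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
(Proof of (a) and (c).) Let $m_j:=\codim\spn\{\bz^1,\dots,\bz^j\}$, with $m_0=k$. Put $\theta:=1+1/\kappa$ and $\Phi(m):=m\theta^{m-1}$. This function is increasing, with $\Phi(0)=0$ and $\Phi(1)=1$. If $m_j=m\ge1$, Lemma \ref{lem:escape} gives
\[
\E[\Phi(m_{j+1})\mid\bz^1,\dots,\bz^j]\le\frac{\kappa\,\Phi(m)+m\,\Phi(m-1)}{\kappa+m}
=m\theta^{m-2}\,\frac{\kappa\theta+m-1}{\kappa+m}=\frac{\Phi(m)}\theta.
\]
The resulting inequality also holds when $m=0$. Hence $\prob[m_M\ge1]\le\E\,\Phi(m_M)\le k\theta^{k-1-M}$, which is (a). In the setting of (c), the second bound of Lemma \ref{lem:escape} gives
\[
\E\,m_{j+1}\le\Big(1-\frac{\log(\kappa/k)}{4\kappa}\Big)\E\,m_j,
\]
and (c) follows from $\prob[m_M\ge1]\le\E\,m_M$.

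(Proof of (b).) It suffices to bound the probability that $\bz^1,\dots,\bz^k$ are dependent. Let $c:=c_1/4$ and $\eta:=e^{-ck/(1+\kappa)}$. We may assume $k\eta\le1/2$, as the claim is trivial otherwise. If the set $I$ in Lemma \ref{lem:circuit} has $s$ elements, then $\sum_{j\in I}\cS_j$ has codimension $m=k-s+1$. Lemma \ref{lem:growth} and a union bound over $I$ give
\begin{equation}\label{eq:union}
\prob[\hat\lambda_k=0]\le\sum_{\substack{s,m\ge1\\ s+m=k+1}}\binom ks\binom km\exp\Big(-\frac{c_1sm}{1+\kappa}\Big).
\end{equation}
Let $i:=\min\{s,m\}$. Then $sm\ge ik/2$ and $\binom ks\binom km=\binom ki\binom k{i-1}\le k^{2i-1}$. Each value of $i$ occurs at most twice in \eqref{eq:union}, so
\[
\prob[\hat\lambda_k=0]\le\frac2k\sum_{i\ge1}(k\eta)^{2i}\le\frac83k\eta^2\le2k\eta.
\]

(Proof of the last claim.) Take $k=d_e$ and use Lemma \ref{lem:known}. Since $\log\theta\ge1/(1+\kappa)$, part (a) shows that \eqref{eq:Ma} suffices. Now let $c_*:=1+1/c$ and assume \eqref{eq:Mb}. If $d_e\ge c^{-1}(1+\kappa)\log(2d_e/\alpha)$, then (b) bounds the failure probability by $\alpha$. If not, then \eqref{eq:Mb} implies \eqref{eq:Ma}.
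\end{proof}

The following nonconvex, non-analytic objective satisfies both the old and the new hypotheses, so the bounds can be compared directly.

\begin{example}
Let $\bar f(x)=-(1-x^2)^2$ for $|x|\le1$ and $\bar f(x)=0$ otherwise, as in \cite[Example 3.3]{CLMO}. Let $f(\bx)=\sum_{i\le d_e}\bar f(x_i)$ and let $\rho$ be standard Gaussian. Since $\bar f'$ is odd, $\lambda_1=\dots=\lambda_{d_e}\simeq0.83$. Moreover $L^2=64d_e/27$, whereas $\beta=8$, so $1+\kappa<79$ for every $d_e$. For $d_e=1000$ and $\alpha=0.01$, the bounds \eqref{eq:old} and \eqref{eq:chernoff} ask for about $130000$ and $33000$ gradients, while \eqref{eq:Ma} asks for at most $1909$. As $d_e\to\infty$, part (b) shows that $M=d_e$ fails with exponentially small probability.
\end{example}

\begin{remark}
Under Assumption \ref{ass:reg}(i), $\kappa=L^2/\lambda_{d_e}\ge d_e$. As $d_e-1\le d_e\log d_e$, the right side of \eqref{eq:Ma} is at most $3\kappa\log(d_e/\alpha)$, so the guarantee \eqref{eq:old} is contained in Theorem \ref{thm:main}. In this case we do not improve on \eqref{eq:chernoff}. The gain over \eqref{eq:chernoff} comes from smoothness.
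\end{remark}

\begin{remark}
The proofs of (a)--(c) do not use that the sampled vector field is a gradient. They apply equally to $\chi(\bx)\bH\nabla f(\bx)$, for a scalar function $\chi$ and a fixed matrix $\bH$, and such a modification cannot increase the rank of the sample. So $\kappa$ may be computed from any field of this form. One can whiten the gradient with $\bH$, or use a cutoff $\chi$ when $\nabla f$ is only locally Lipschitz.
\end{remark}

\section{Lower bounds on the number of samples}\label{sec:lower}

Consider all pairs $(f,\rho)$ that satisfy Assumptions \ref{ass:low} and \ref{ass:reg}(ii) with $d_e=d$ and $B^2/\lambda_d\le\kappa$. Let $M_{\rm P}=M_{\rm P}(d,\kappa,\alpha)$ be the least $M$ for which \eqref{RP} is successful with probability at least $1-\alpha$, for every such pair and every $\bp$. Define $M_{\rm G}$ in the same way, with $\rho$ restricted to the standard Gaussian density. The lower bounds below thus concern the success of \eqref{RP} itself, and not only the rank of $\hat\bC$.

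\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\kappa\ge4$ and $\alpha\in(0,1/2]$.
\begin{itemize}
\item[(a)] $\displaystyle\max\Big\{d,\ (\kappa-1)\log\frac d{2\alpha}\Big\}\le M_{\rm P}\le d+(\kappa+1)\log\frac d\alpha$.
\item[(b)] $M_{\rm G}=d$ if $\displaystyle d\ge c_*(1+\kappa)\log\frac{2d}\alpha$, and $M_{\rm G}>d$ if $\displaystyle d<\frac\kappa4\log\frac d{8\alpha}$.
\item[(c)] There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\max\{d^2,\kappa_0\}$, then
\[
\frac\kappa{2\log\kappa}\log\frac d{2\alpha}\le M_{\rm G}\le\Big\lceil\frac{8\kappa}{\log\kappa}\log\frac d\alpha\Big\rceil.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main}. For the lower bounds we take $D=d$, since adding dummy Gaussian variables changes nothing. Let
\[
f(\bx)=\tfrac12\dist(\bx,\cK)^2
\]
for a compact convex set $\cK\subset\R^d$. This function has effective dimension $d$, and its set of minimizers is $\cK$. Its gradient is $\bx$ minus the projection of $\bx$ onto $\cK$, which is $1$-Lipschitz. Write $\cV=\range(\hat\bC)$.

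\emph{Balls.} Let $\rho$ be standard Gaussian, let $a:=1-\kappa^{-1/2}$, and let $\cK$ be the centred ball of radius $r:=a\sqrt d$. By symmetry $\bC=\lambda\bI$, and the triangle inequality in $L^2$ gives
\[
d\lambda=\E(\|\bg\|-r)_+^2\ge(\sqrt d-r)^2=d/\kappa.
\]
So this pair is admissible. The law of $\cV$ is rotation invariant. Hence $\prob[\bu\in\cV,\ \cV\ne\R^d]$ is the same for all unit vectors $\bu$, and averaging over the sphere shows that it is zero. For $\bp=t\be_1$, problem \eqref{RP} is successful if and only if $t\dist(\be_1,\cV)\le r$. As $t\to\infty$, the probability of success therefore tends to $\prob[\cV=\R^d]$. In particular, $M_{\rm P}\ge M_{\rm G}\ge d$.

When $M=d$, a single sample point in $\cK$ forces $\cV\ne\R^d$. So $M_{\rm G}=d$ implies $1-\alpha\le e^{-dp_0}$, where $p_0:=\prob[\bg\in\cK]$, and hence $dp_0\le2\alpha$. To bound $p_0$, let $\rho_a$ be the density of $a\bg$. The median of a $\chi^2$ variable is below its mean \cite{CR}, so $\int_\cK\rho_a\ge1/2$. By the Cauchy--Schwarz inequality,
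\[
\frac14\le p_0\int\frac{\rho_a^2}\rho\,d\bx=p_0\big(1-(1-a^2)^2\big)^{-d/2}.
\]
Now $(1-a^2)^2\le\min\{4/\kappa,9/16\}$, and $\log(1-x)\ge-2x$ on $[0,9/16]$. Thus $p_0\ge\frac14e^{-4d/\kappa}$. Together with $dp_0\le2\alpha$, this gives $d\ge\frac\kappa4\log\frac d{8\alpha}$, which proves (b).

\emph{Cubes.} Let $\cK=[-t,t]^d$ and $\bp=(2t,\dots,2t)^T$, and let $\rho$ be the product of $d$ copies of an even density $\nu$. Then $\bC=\lambda\bI$ with $\lambda=\int(|x|-t)_+^2\nu(x)\,dx$. Suppose that $\int_{|x|>t}\nu\le q<1$. If the $i$th coordinates of all sample points lie in $[-t,t]$, then every point of $\bp+\cV$ has $i$th coordinate $2t$, and \eqref{RP} is not successful. These $d$ events are independent, so the probability of success is at most $\exp(-d(1-q)^M)$. It can reach $1-\alpha$ only if
\begin{equation}\label{eq:cube}
M\ge\frac{\log(d/(2\alpha))}{|\log(1-q)|}.
\end{equation}

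For (a), take $q:=1-e^{-1/(\kappa-1)}>1/\kappa$. Let $\nu$ be the mixture of the standard Gaussian density, with weight $q$, and the uniform density on $[-t,t]$, with weight $1-q$. Since $\lambda\to q$ as $t\to0$, we can fix $t\le1$ with $\lambda\ge1/\kappa$. For Lipschitz $h$, both components $\nu_0$ of the mixture satisfy
\[
\int(h-h(0))^2\nu_0\,dx\le\int(h')^2\nu_0\,dx.
\]
For the uniform density, this is the Cauchy--Schwarz inequality on each side of zero. For the Gaussian, it is the Poincar\'e inequality applied to the odd extension of $h-h(0)$ from each half-line. Hence $\nu$ satisfies the Poincar\'e inequality with $\sigma=1$, and so does $\rho$ by tensorization \cite{BGL}. Now \eqref{eq:cube} completes the proof of (a).

For (c), let $\nu$ be the standard Gaussian density, choose $t$ so that $\lambda=1/\kappa$, and let $q=\int_{|x|>t}\nu$. As $\kappa\to\infty$, we have $t\to\infty$, $q\sim2\nu(t)/t$ and $\lambda\sim4\nu(t)/t^3$. It follows that $t^2\sim2\log\kappa$ and $q\sim\kappa^{-1}\log\kappa$. So $|\log(1-q)|\le2\kappa^{-1}\log\kappa$ for all large $\kappa$, and \eqref{eq:cube} gives (c).
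\end{proof}

The ratio of the two sides in (a) is always less than five, and is at most $2+o(1)$ as $\kappa$ and $d/\alpha$ grow.

\section{Global convergence of active subspace methods}\label{sec:conv}

We now apply Theorem \ref{thm:main} to the algorithms of \cite{CLMO}, which do not require knowledge of $d_e$. Starting from $\bp^0\in\R^D$, iteration $\ell\ge1$ consists of three steps.
\begin{enumerate}
\item Compute a basis $\bA^\ell$ of the span of $\ell$ sampled gradients.
\item Apply a global solver to $\min_{\by}f(\bA^\ell\by+\bp^{\ell-1})$ to obtain $\by^\ell$, and set $\bx^\ell=\bA^\ell\by^\ell+\bp^{\ell-1}$.
\item Choose the next anchor $\bp^\ell$.
\end{enumerate}
In ASM-GO, all $\ell$ sample points are drawn afresh. In A-ASM, which we consider in exact arithmetic and with zero tolerance, one fresh point is added to the earlier ones. We run both without a termination test, and write $\bx^K_{\rm opt}$ for the best of $\bx^1,\dots,\bx^K$. We fix $\epsilon>0$ and make the same assumption on the solver as \cite[Assumption 4.2]{CLMO}.

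\begin{assumption}\label{ass:solver}
There is $\gamma\in(0,1]$ such that, for every $\ell$ and conditionally on the history up to and including $\bA^\ell$, the value $f(\bx^\ell)$ is within $\epsilon$ of the optimal value of the $\ell$th subproblem with probability at least $\gamma$.
\end{assumption}

Let $\pi_M:=\prob[\hat\lambda_{d_e}=0]$ when $M$ samples are used. The next lemma adapts the conditioning argument of \cite[Lemma 4.6]{CLMO}, and is proved in the Appendix.

\begin{lemma}\label{lem:conv}
Let Assumptions \ref{ass:low}, \ref{ass:reg} and \ref{ass:solver} hold, and let $1\le M\le K$. Then
\[
\prob[f(\bx_{\rm opt}^K)>f^*+\epsilon]\le
\begin{cases}
(1-\gamma(1-\pi_M))^{K-M+1}&\text{for ASM-GO},\\
\pi_M+(1-\gamma)^{K-M+1}&\text{for A-ASM}.
\end{cases}
\]
\end{lemma}

\begin{theorem}[Global convergence]\label{thm:conv}
Let Assumptions \ref{ass:low}, \ref{ass:reg} and \ref{ass:solver} hold, let $\kappa=B^2/\lambda_{d_e}$, and let $\xi\in(0,1)$. Let $M(\alpha)$ be the least integer that satisfies \eqref{eq:Ma} or, if Assumption \ref{ass:gauss} holds, at least one of \eqref{eq:Ma} and \eqref{eq:Mb}. Then $\prob[f(\bx^K_{\rm opt})\le f^*+\epsilon]\ge\xi$ whenever
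\begin{align*}
K&\ge M\Big(\frac12\Big)-1+\Big\lceil\frac2\gamma\log\frac1{1-\xi}\Big\rceil&&\text{for ASM-GO},\\
K&\ge M\Big(\frac{1-\xi}2\Big)-1+\Big\lceil\frac1\gamma\log\frac2{1-\xi}\Big\rceil&&\text{for A-ASM}.
\end{align*}
If $\gamma=1$, then $K\ge M(1-\xi)$ suffices for both. In particular, if $\gamma=1$, Assumption \ref{ass:gauss} holds and $d_e\ge c_*(1+\kappa)\log(2d_e/(1-\xi))$, then $K=d_e$ iterations suffice.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $\pi_{M(\alpha)}\le\alpha$. Apply Lemma \ref{lem:conv} with $M=M(\alpha)$ for $\alpha=1/2$, $\alpha=(1-\xi)/2$ and $\alpha=1-\xi$ respectively, and use $1-x\le e^{-x}$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4.8]{CLMO} has the form $M_0-1+\lceil|\log(1-\xi)|/(\tau_0\gamma)\rceil$, where $M_0>4\kappa\log d_e$, $1/\tau_0\ge4\kappa$ and $\kappa=L^2/\lambda_{d_e}\ge d_e$. For $d_e\ge2$ we have $d_e-1+(1+\kappa)\log(2d_e)\le4\kappa\log d_e$, so $M(1/2)\le M_0$. Thus, already under the hypotheses of \cite{CLMO}, the factor $1/\tau_0\ge4d_e$ is replaced by $2$. Under Assumption \ref{ass:gauss}, with $\sigma^2\beta^2/\lambda_{d_e}$ bounded and $d_e$ large, the term $M_0>4d_e\log d_e$ is also replaced by $d_e$.
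\end{remark}

\paragraph{Concluding comments.} Our results concern the event $\hat\lambda_k>0$, which is what the success of \eqref{RP} and the convergence analysis require. We have not improved the estimate in \cite[Theorem 3.6]{CLMO} for $\hat\lambda_k$ to exceed a positive fraction of $\lambda_k$, which matters in finite precision. The constant $c$ produced by our proof is about $5\cdot10^{-7}$, so \eqref{eq:Ma} is the bound to use in moderate dimensions. Finally, for Gaussian sampling, Theorem \ref{thm:lower} determines the order of $M_{\rm G}$ when $\kappa\log(d/\alpha)=O(d)$ and when $\kappa\ge\max\{d^2,\kappa_0\}$. We leave its exact order between these two regimes open.

\appendix
\section{Proof of Lemma \ref{lem:conv}}

Let $\cF^{\ell-1}$ be the history before iteration $\ell$. Let $E^\ell$ be the event that $\range(\bA^\ell)=\cT$, and let $S^\ell$ be the event in Assumption \ref{ass:solver}. By Lemma \ref{lem:known}, $f(\bx^\ell)\le f^*+\epsilon$ on $E^\ell\cap S^\ell$.

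For ASM-GO, the sample at iteration $\ell$ is independent of $\cF^{\ell-1}$, and $\pi_\ell$ is nonincreasing in $\ell$. Conditioning first on $\cF^{\ell-1}$ and $\bA^\ell$, we obtain
\[
\prob[E^\ell\cap S^\ell\mid\cF^{\ell-1}]\ge\gamma\,\prob[E^\ell\mid\cF^{\ell-1}]=\gamma(1-\pi_\ell)\ge\gamma(1-\pi_M)\qquad(\ell\ge M).
\]
By successive conditioning, the probability that $E^\ell\cap S^\ell$ fails for all $\ell=M,\dots,K$ is at most $(1-\gamma(1-\pi_M))^{K-M+1}$.

For A-ASM, $E^M\subset E^\ell$ for $\ell\ge M$. So $f(\bx^K_{\rm opt})>f^*+\epsilon$ is possible only if $E^M$ fails or all of $S^M,\dots,S^K$ fail. The first event has probability $\pi_M$. The second has probability at most $(1-\gamma)^{K-M+1}$, again by successive conditioning. \qed

\end{document}
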